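# Random Walk Based Compressive Data Gathering Without Random Sampling: A Hitting-Time Bound and a Planar Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressive sensing based data gathering (CS-DG) with random walks, each measurement adds the data of a random sample of the nodes that a walk visits. This paper asks what is lost when the sampling is dropped, so that each row of the sensing matrix is the plain indicator of a visited set. We consider data that are sparse in the node basis. The walks start from the stationary distribution $\pi$ and have geometric length, with mean $L$ at least four times the maximum hitting time. On every connected graph with $N$ nodes, $M=O(\beta^2L\pi_{\max}\,k\log(eN/k))$ walks then give stable $\ell_1$ reconstruction of all $k$-sparse vectors with high probability. Here $\beta$ is the largest size of an independent set within a neighborhood, and $\beta\le5$ for unit-disk graphs. With the smallest admissible $L$, the bound has the optimal order $k\log(eN/k)$ on sufficiently dense random geometric graphs and on tori of fixed dimension at least three. On the two-dimensional torus with $L=\Theta(N\log N)$ it is $O(k\log^2N)$, and we prove that $\ell_1$ reconstruction needs this many walks when $(\log N)^C\le k\le N^c$. In that setting, random sampling saves exactly a factor of order $\log N$.

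**INDEX TERMS** Compressive sensing, data gathering, random walk, hitting time, binary sensing matrix, wireless sensor networks.

## I. INTRODUCTION

Compressive sensing (CS) allows the sink of a wireless sensor network to recover sparse data from a few sums, each accumulated along a route [2], [3]. Random walks are convenient routes because they require no routing tree. However, the nodes on a walk are strongly dependent, and so are the entries of the resulting sensing matrix.

In [4], Zheng *et al.* summed all the data met by a walk and studied the matrix as an unbalanced expander, following [5]. In [1], Li, Tao and Mao extended this approach to clustered networks and added a second source of randomness: each sensor in a visited cluster is sampled with probability $q$. Their experiments vary $q$ up to 1, and in one setting they favor $q=0.9$ over $q=1$. This raises the question studied here. *Can the randomness of the walk replace the random sampling, and at what cost in measurements?*

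Earlier bounds for unsampled walks on general graphs depend on the mixing time $T_{\rm mix}$. Cheraghchi *et al.* [6] obtained such bounds for group testing. Xu, Mallada and Tang [7] showed that $O(T_{\rm mix}k\log N)$ regularized walks allow $\ell_1$ reconstruction of sparse edge data on suitable graphs. On lattices and short-range geometric graphs, $T_{\rm mix}$ is a power of $N$. Wang *et al.* [8] avoided this factor by designing connected measurement sets in place of walks. The parameters $M=O(k\log(N/k))$ and $t=O(N/k)$, which [1] gives for walks of length $t$ in the unsampled case, cannot recover all $k$-sparse vectors on a planar random geometric graph at the connectivity scale when $\log^2N\ll k\ll N$ (Section IV-B). Binary matrices are well understood when their entries are independent and identically distributed [9]–[11], but the indicator of a visited set is far from that model.

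The main contributions of this paper are the following. They concern sparsity in the node basis and walks of geometric length with stationary sources.

1) We represent the visited set of a walk on any graph as a mixture of product distributions. When the mean length $L$ is at least four times the maximum hitting time, each node retains an expected conditional variance of at least $c/(\beta^2\rho)$, where $\rho=L\pi_{\max}$.
2) For these walks, $O(\beta^2\rho\,k\log(eN/k))$ measurements suffice without sampling (Theorem 1). The mixing time does not appear. On every regular graph, any decoder needs $\Omega(\rho)$ measurements even for $k=1$ (Proposition 1).
3) On the two-dimensional torus with $L=\Theta(N\log N)$ and $(\log N)^C\le k\le N^c$, the full product $\rho\,k\log N$ is necessary for $\ell_1$ reconstruction (Theorem 2).

The proofs adapt several known ideas. Local modification of paths is used for random interlacements in [12]. Talagrand's inequality is applied to a distance function as in [13]. The lower bound uses excursion decompositions as in [14], the quotient property of random polytopes [15], [16], and sample compression [17].

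### A. OUTLINE OF THE PAPER

Section II collects the standard results that are used. Section III describes the scheme and states the two theorems. Section IV applies them to specific networks, and Section V concludes. The proofs are in the Appendix.

### B. NOTATION

Vectors and matrices are in boldface. $\boldsymbol 1_v$ is the unit vector at $v$, and $\boldsymbol x_S$ is the restriction of $\boldsymbol x$ to $S$. The $\ell_1$ distance from $\boldsymbol x$ to the $k$-sparse vectors is $\mathrm{tail}_k(\boldsymbol x)$. A node $v$ has neighbor set $\Gamma(v)$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. Logarithms are natural. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## II. PRELIMINARIES

### A. CS BASICS

Given $\boldsymbol y$ with $\|\boldsymbol y-\mathbf B\boldsymbol x\|_2\le\epsilon$, the $\ell_1$ decoder returns a minimizer $\hat{\boldsymbol x}$ of $\|\boldsymbol z\|_1$ subject to $\|\boldsymbol y-\mathbf B\boldsymbol z\|_2\le\epsilon$. Suppose that for every $\boldsymbol x$, with $S$ the set of its $k$ largest coordinates in modulus,

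$$\|\boldsymbol x_S\|_2\le\frac{\|\boldsymbol x_{S^c}\|_1}{2\sqrt k}+\tau\|\mathbf B\boldsymbol x\|_2.\tag{1}$$

Then, by [18, Theorem 4.22],

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_1+\sqrt k\,\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le C\big(\mathrm{tail}_k(\boldsymbol x)+\tau\sqrt k\,\epsilon\big).\tag{2}$$

In particular, $k$-sparse vectors are recovered exactly when $\epsilon=0$. Any matrix with this exact recovery property has $\Omega(k\log(N/k))$ rows, once $k\ge2$ and $N/k$ exceeds a constant [18, Theorem 10.11].

We also use Talagrand's inequality [19]. If $F$ is convex and 1-Lipschitz and $\boldsymbol\xi$ has independent coordinates in $[0,1]$, then

$$\Pr(|F(\boldsymbol\xi)-\mathbb EF(\boldsymbol\xi)|>u)\le2e^{-cu^2}.\tag{3}$$

### B. RANDOM WALKS AND NEIGHBORHOODS

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes. The simple random walk has transition matrix $P$ and stationary distribution $\pi_v=\deg(v)/(2|E|)\le1/2$. Let $t_{\rm hit}$ be the largest expected time to reach one node from another. The commute time between $u$ and $v$ is $2|E|R_{\rm eff}(u,v)$, and the effective resistances of the edges sum to $N-1$ (Foster's theorem) [20].

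Let $\beta$ be the largest size of an independent set contained in some $\Gamma(v)$. It is at most the maximum degree, and it is at most 5 in a unit-disk graph. Applied to the graph induced on $\Gamma(v)$, the Caro–Wei bound [21] and the Motzkin–Straus theorem [22] give, for all weights $c_u\ge0$,

$$\sum_{u\in\Gamma(v)}\frac1{\deg(u)}\le\beta,\qquad \sum_{\substack{u,u'\in\Gamma(v)\\u'\in\Gamma[u]}}c_uc_{u'}\ge\frac1\beta\Big(\sum_{u\in\Gamma(v)}c_u\Big)^2.\tag{4}$$

## III. DESIGN

### A. NETWORK MODEL

Each node $v$ of $G$ holds one number $x_v$. Without sampling, the sensors of a cluster always enter a measurement together, so only their total can be recovered. The nodes may therefore be read as cluster heads holding cluster totals, or as individual sensors.

### B. CS-DG WITH AND WITHOUT RANDOM SAMPLING

Each of $M$ independent walks proceeds as follows.

1) The source is drawn from $\pi$.
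2) On its first visit to a node, the walk adds the data of that node to its measurement with probability $q$, independently of everything else.
3) Before each hop, the walk stops with probability $1/L$. Otherwise it moves to a uniformly chosen neighbor.

The sink receives the measurements and knows the routes and samples, for example through shared seeds as in [1]. Our main interest is $q=1$.

The geometric length replaces the fixed length of [1], and it lets one rule serve nodes with very different hitting times. If $T$ is the number of hops, then $\mathbb E(T+1)=L$. We write $\lambda=1-1/L$.

### C. THE CONSTRUCTED BINARY MATRIX

The measurements are $\boldsymbol y=\mathbf B\boldsymbol x$, where $b_{iv}=1$ if walk $i$ adds $x_v$ and $b_{iv}=0$ otherwise. Let $a_v$ indicate that a given walk visits $v$.

If a walk passes $u\to v\to u'$ with $u'\in\Gamma[u]$, it could have skipped $v$. When this is its only visit to $v$, the choice acts as a coin for $a_v$ alone. The following lemma makes all these coins independent at once.

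**Lemma 1:** Let $L\ge4t_{\rm hit}$. On an enlarged probability space there is a $\sigma$-field $\mathcal F$ such that the indicators $(a_v)_{v\in V}$ are independent given $\mathcal F$, and

$$\mathbb E\,\mathrm{Var}(a_v\mid\mathcal F)\ge\frac{c}{\beta^2L\pi_v}\qquad\text{for every }v.$$

The next lemma shows that only the total variance of each column matters. The means, and the places where the variance sits, are arbitrary.

**Lemma 2:** Let $1\le k\le N$, and let $\mathbf B$ have $N$ columns and independent entries in $[0,1]$. Suppose that $\sum_i\mathrm{Var}(b_{iv})\ge D$ for every $v$, where $D\ge Ck\log(eN/k)$. Then (1) holds with $\tau=4/\sqrt D$, with probability at least $1-e^{-cD}$.

### D. CONNECTION BETWEEN HITTING TIME AND NUMBER OF MEASUREMENTS

**Theorem 1:** Let $G$ be connected, $1\le k\le N$, $0<q\le1$ and $L\ge4t_{\rm hit}$. Put

$$\rho=L\pi_{\max},\qquad\varphi=q(1-q)+\frac{q^2}{\beta^2\rho}.$$

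If $M\ge Ck\log(eN/k)/\varphi$, then with probability at least $1-2e^{-cM\varphi}$ the guarantee (2) holds for all $\boldsymbol x$, with $\tau=C/\sqrt{M\varphi}$. In particular, without sampling it suffices that

$$M\ge C\beta^2\rho\,k\log(eN/k).\tag{5}$$

If the sources are drawn from a distribution $\nu\ge\pi/b$, the same holds with $\varphi/b$ in place of $\varphi$.

The last sentence covers uniform sources when the degrees are comparable. For $L=4t_{\rm hit}$, the factor $\rho$ is at most four times the maximum degree times the largest effective resistance. On a regular graph $\rho=L/N$, and this factor cannot be removed.

**Proposition 1:** Let $G$ be connected, $q=1$ and $M\le L/(4N)$. With probability at least $1/2$, two columns of $\mathbf B$ are equal, so no decoder recovers all 1-sparse vectors.

Proposition 1 leaves open whether $\rho$ must multiply $k\log N$ or is merely added to it. In the plane it multiplies.

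**Theorem 2:** Fix $a\ge1$ and $0<\gamma<1$. There are $c,C,N_0$, depending only on $a$ and $\gamma$, with the following property. Let $G$ be the $n\times n$ torus with $N=n^2\ge N_0$, let $q=1$, and suppose that

$$a^{-1}N\log N\le L\le aN\log N,\qquad(\log N)^C\le k\le N^c,\qquad M\le ck\log^2N.$$

Then, with probability at least $1-\gamma$, there are a nonzero $k$-sparse $\boldsymbol x$ and a vector $\boldsymbol z$ such that

$$\mathbf B\boldsymbol z=\mathbf B\boldsymbol x,\qquad\|\boldsymbol z\|_1\le\gamma\|\boldsymbol x\|_1.$$

On this event the $\ell_1$ decoder fails on $\boldsymbol x$. Moreover, any decoder whose $\ell_1$ error is always at most $A$ times $\mathrm{tail}_k$ has $A\ge1/\gamma-1$. Indeed, it must return $\boldsymbol x$ when the data are $\boldsymbol z$, so $\|\boldsymbol x-\boldsymbol z\|_1\le A\|\boldsymbol z\|_1$.

The cause is that a planar walk separates two adjacent nodes with probability only $O(1/\log N)$, while distant columns differ in a constant fraction of the rows. A signal made of adjacent pairs with opposite signs therefore has small measurements, which distant columns reproduce more cheaply.

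## IV. RESULTS FOR SPECIFIC NETWORKS

### A. NUMBER OF MEASUREMENTS

Table 1 lists (5) for $L=4t_{\rm hit}$. The hitting times of tori are classical [23]. For a random geometric graph in the unit square with range $r$, assume $r^2\ge C\log N/N$ with $C$ large enough. Then, with high probability, the degrees are $\Theta(Nr^2)$ and the effective resistances are $O(1/(Nr^2))$ [24].

**TABLE 1.** Measurements without random sampling.

| Network | $t_{\rm hit}$ | $\rho$ | Sufficient $M$ | Lower bound |
|---|---|---|---|---|
| Random geometric graph, as above | $\Theta(N)$ | $\Theta(1)$ | $O(k\log(eN/k))$ | Same order, Section II-A |
| Torus of fixed dimension $\ge3$ | $\Theta(N)$ | $\Theta(1)$ | $O(k\log(eN/k))$ | Same order, Section II-A |
| Two-dimensional torus | $\Theta(N\log N)$ | $\Theta(\log N)$ | $O(k\log^2N)$ | Same order in the range of Theorem 2 |
| Cycle | $\Theta(N^2)$ | $\Theta(N)$ | No compression | $\Omega(N)$, Proposition 1 |

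With $q=1/2$, Theorem 1 gives $O(k\log(eN/k))$ on all four networks. Thus sampling saves only a constant factor on the first two, and a factor $\Theta(\log N)$ on the third in the range of Theorem 2.

### B. COMPARISON WITH EARLIER BOUNDS

On the first three networks, with $r^2=\Theta(\log N/N)$ for the first, the mixing time is a power of $N$ up to logarithms. Theorem 1 has a factor $O(1)$ or $O(\log N)$ in its place. The walks of [7] are shorter and measure edge data, so neither result contains the other.

Our walks are long, and we do not claim that they save energy. The following elementary count shows that long walks are unavoidable in the plane.

**Proposition 2:** Let $G$ be drawn in the plane with edges of length at most $r$. Suppose that $J$ cells of a square grid of side $\ell\ge r$ each contain at least $k$ nodes. Let the walks have sources drawn from $\nu\le b\pi$, and let their lengths be independent of their steps, with mean at most $L$. For any $q$, if $\mathbf B$ is injective on $k$-sparse vectors with probability at least $1/2$, then

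$$M(1+Lr^2/\ell^2)\ge cJk/b.$$

Consider the random geometric graph above with $r^2=\Theta(\log N/N)$ and stationary or uniform sources. For $C\log N\le k\le N/2$, the choice $\ell^2=2k/N$ gives $M(1+Lk^{-1}\log N)\ge cN$. This excludes $M=O(k\log(N/k))$ with $L=O(N/k)$ when $\log^2N\ll k\ll N$. It also shows that, for $C\log N\le k\le\sqrt N$, our length $L=\Theta(N)$ is within a factor $O(\log^2N)$ of the least possible for $M=O(k\log N)$.

## V. CONCLUSION

For data sparse in the node basis, and geometric walks whose mean length is at least $4t_{\rm hit}$, the walk alone supplies enough randomness for $\ell_1$ reconstruction. Dropping the sampling costs at most a factor $O(\beta^2L\pi_{\max})$ over the optimal number of measurements. This factor can be made constant on sufficiently dense random geometric graphs. It is exactly logarithmic on the planar torus in the range of Theorem 2. We have not treated sparsity in the Laplacian eigenbasis or walks of fixed length, and we do not know whether the dependence on $\beta$ is needed.

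## APPENDIX

### A. PROOF OF LEMMA 1

**Step 1: Independent coins.** Let $Q=(I+P)/2$ and $\mu=2\lambda/(1+\lambda)$. Run a chain $Y_0,\dots,Y_{T'}$ with transition matrix $Q$ from $\pi$, stopping with probability $1-\mu$ before each step. It leaves its current node before stopping with probability $\mu/(2-\mu)=\lambda$. Hence its visited set has the same law as that of our walk. Note that $1-\mu\ge1/(2L)$.

Condition on $T'$ and on the positions at even times. The positions at odd times are then independent. For odd $t<T'$, put $u=Y_{t-1}$ and $u'=Y_{t+1}$. The probability that $Y_t=w$ is proportional to $Q(u,w)Q(w,u')$.

Call $t$ *flexible* if $u'\in\Gamma[u]$, and let $o_t$ be the odds that $Y_t\notin\{u,u'\}$. If $u=u'$, the value $u$ has weight $1/4$ and the other values have total weight at most $1/4$. If $u\ne u'$, the values $u,u'$ have total weight $1/(2\deg u)$, and by (4) the others have total weight at most $\beta/(4\deg u)$. Thus $o_t\le\beta$.

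For each flexible $t$ with $o_t>0$, generate $Y_t$ in two stages. First draw a proposal $Z_t$ from the law of $Y_t$ conditioned on $Y_t\notin\{u,u'\}$. Then toss an independent coin with odds $o_t$ of success. On success put $Y_t=Z_t$, and otherwise draw $Y_t$ from its conditional law on $\{u,u'\}$.

Let $\mathcal F$ reveal $T'$, the positions at all non-flexible times (including all even times), and the proposals. A node is visited exactly when it is a revealed position or one of its proposals succeeds. Different nodes use disjoint sets of coins, so the $a_v$ are independent given $\mathcal F$.

**Step 2: Single visits.** Fix $v$. Its visit probability $p$ is at least $1-t_{\rm hit}/L\ge3/4$. Let $\varepsilon$ be the probability that the stopped lazy chain, started at $v$, is never at $v$ again. The expected number of times at $v$ is $p/\varepsilon=\pi_v/(1-\mu)$. Hence $\varepsilon\ge\frac32(1-\mu)$, and the probability of being at $v$ exactly once is

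$$P_1=p\varepsilon=\frac{\pi_v\varepsilon^2}{1-\mu}=\frac{p^2(1-\mu)}{\pi_v}\ge\frac1{4L\pi_v}.\tag{6}$$

The probability of being at $v$ exactly twice is $P_1(1-\varepsilon)\le P_1$.

Let $P_1'$ be the probability of being at $v$ exactly once, at a flexible time. For $u\ne v$, let $f_j(u)$ be the probability that the unstopped lazy chain from $u$ avoids $v$ for $j$ steps. Put

$$f(u)=(1-\mu)\sum_{j\ge0}\mu^jf_j(u),\qquad c_u=\mu Q(v,u)f(u).$$

Reversing the part of the path before the visit gives

$$P_1'=\sum_{\substack{u,u'\in\Gamma(v)\\u'\in\Gamma[u]}}\pi_v\,\mu Q(v,u)\Big(\sum_{j\text{ even}}\mu^jf_j(u)\Big)c_{u'}.$$

The sequence $\mu^jf_j(u)$ is nonincreasing, so its even terms carry at least half of its sum. Also, $\sum_uc_u=\varepsilon-(1-\mu)\ge\varepsilon/3$. By (4),

$$P_1'\ge\frac{\pi_v}{2(1-\mu)}\cdot\frac{\varepsilon^2}{9\beta}=\frac{P_1}{18\beta}.\tag{7}$$

**Step 3: Conditional variance.** Put $\zeta=\Pr(a_v=0\mid\mathcal F)$ and $O=\sum_{t:Z_t=v}o_t$. If $v$ is a revealed position, then $\zeta=0$. Otherwise $\zeta=\prod_{t:Z_t=v}(1+o_t)^{-1}\le1/(1+O)$. In that case, exactly one proposal of $v$ succeeds with probability $\zeta O$, and exactly two succeed with probability at least $\zeta(O^2-\beta O)/2$. Therefore $\mathbb E[\zeta O]=P_1'$, and by (7),

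$$\mathbb E[\zeta O(1+O)]\le(1+\beta)P_1'+2P_1\le38\beta P_1'.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E[\zeta(1-\zeta)]\ge\mathbb E\frac{\zeta O}{1+O}\ge\frac{(\mathbb E[\zeta O])^2}{\mathbb E[\zeta O(1+O)]}\ge\frac{P_1'}{38\beta}.$$

Together with (6) and (7), this proves the lemma. ∎

### B. PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* After conditioning on some entries, we may assume that the variances in each column sum to a number in $[D,2D]$. Put $\ell=\log(eN/k)$. Fix a set $S$ of size $k$ and a unit vector $\boldsymbol u\in\mathbb R^S$, and condition on the columns outside $S$. Define $\boldsymbol\Xi=\mathbf B_S-\mathbb E\mathbf B_S$, $\boldsymbol X=\boldsymbol\Xi\boldsymbol u$, and the symmetric convex set

$$\mathcal K=\big\{(\mathbb E\mathbf B_S)\boldsymbol v+\mathbf B_{S^c}\boldsymbol z:\ \|\boldsymbol v\|_2\le1,\ \|\boldsymbol z\|_1\le2\sqrt k,\ \|\boldsymbol z\|_\infty\le1/\sqrt k\big\}.$$

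We have $D\le\mathbb E\|\boldsymbol X\|_2^2\le2D$.

For fixed $\boldsymbol c\in[0,1]^M$, the variable $\langle\boldsymbol X,\boldsymbol c\rangle$ is a sum of independent centered terms of modulus at most 1, with total variance at most $2D$. Hence $\mathbb Ee^{\theta\langle\boldsymbol X,\boldsymbol c\rangle}\le e^{2D\theta^2}$ for $|\theta|\le1$. Let $A$ be the average of the $k$ largest values of $|\langle\boldsymbol X,\mathbf B_v\rangle|$ over $v\notin S$, padded with zeros if necessary. Jensen's inequality with $\theta=\sqrt{\ell/D}$ gives

$$\mathbb EA\le\theta^{-1}\big(\log(2N/k)+2D\theta^2\big)\le3\sqrt{D\ell}.$$

It follows that

$$\mathbb E\sup_{\boldsymbol w\in\mathcal K}\langle\boldsymbol X,\boldsymbol w\rangle\le\mathbb E\|(\mathbb E\mathbf B_S)^T\boldsymbol X\|_2+2\sqrt k\,\mathbb EA\le\sqrt{2Dk}+6\sqrt{Dk\ell}\le8\sqrt{Dk\ell}.$$

Since $\|\boldsymbol X-\boldsymbol w\|_2^2\ge\|\boldsymbol X\|_2^2-2\langle\boldsymbol X,\boldsymbol w\rangle$, we get

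$$\mathbb E\,\mathrm{dist}(\boldsymbol X,\mathcal K)^2\ge D-16\sqrt{Dk\ell}\ge D/2.$$

Both $\mathrm{dist}(\boldsymbol X,\mathcal K)$ and $\|\boldsymbol X\|_2$ are convex 1-Lipschitz functions of the entries of $\mathbf B_S$. By (3) their variances are bounded, so $\mathbb E\,\mathrm{dist}(\boldsymbol X,\mathcal K)\ge0.6\sqrt D$. By (3) again, with probability at least $1-4e^{-cD}$,

$$\mathrm{dist}(\boldsymbol\Xi\boldsymbol u,\mathcal K)\ge\sqrt D/2,\qquad\|\boldsymbol\Xi\boldsymbol u\|_2\le2\sqrt D.$$

Take a union bound over all $S$ and over a $1/16$-net of each unit sphere. There are at most $(33eN/k)^k$ pairs, so the total failure probability is at most $e^{-cD}$ with a smaller $c$. On the resulting event $\|\boldsymbol\Xi\|\le4\sqrt D$. Thus $\mathrm{dist}(\boldsymbol\Xi\boldsymbol u,\mathcal K)\ge\sqrt D/4$ for all $S$ and all unit vectors $\boldsymbol u$.

Now let $S$ index the $k$ largest coordinates of $\boldsymbol x$. If $\|\boldsymbol x_S\|_2\le\|\boldsymbol x_{S^c}\|_1/(2\sqrt k)$, then (1) holds. Otherwise scale so that $\|\boldsymbol x_S\|_2=1$. Then $\|\boldsymbol x_{S^c}\|_1\le2\sqrt k$ and $\|\boldsymbol x_{S^c}\|_\infty\le1/\sqrt k$. Hence $\mathbf B\boldsymbol x\in\boldsymbol\Xi\boldsymbol x_S+\mathcal K$, so $\|\mathbf B\boldsymbol x\|_2\ge\sqrt D/4$, and (1) holds again. ∎

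*Proof of Theorem 1.* Apply Lemma 1 independently to each walk, obtaining $\sigma$-fields $\mathcal F_i$. Given all of them, the entries of $\mathbf B$ are independent, and

$$\mathrm{Var}(b_{iv}\mid\mathcal F_i)=q^2\,\mathrm{Var}(a_{iv}\mid\mathcal F_i)+q(1-q)\,\mathbb E[a_{iv}\mid\mathcal F_i].$$

These variables lie in $[0,1]$, are independent over $i$, and have mean at least $c_0\varphi$ for an absolute constant $c_0$. By the Chernoff bound, every column has total conditional variance at least $D=c_0M\varphi/2$, except with probability $Ne^{-c_0M\varphi/8}$. Since $k\log(eN/k)\ge\log(eN)$, this probability is at most $e^{-cM\varphi}$. Lemma 2 and (2) complete the proof.

The source is revealed by $\mathcal F_i$, so the conditional variances do not depend on its distribution. If $\nu\ge\pi/b$, their means decrease by a factor of at most $b$. ∎

### C. PROOF OF THEOREM 2

Here all constants may depend on $a$ and $\gamma$, and $N$ is large.

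We use the following standard estimates [25, Sections 1.5–1.7]. Let a planar simple random walk leave the disc $\{|w|<R\}$ at time $\tau$.

- From any point of the disc, $\mathbb E\tau=O(R^2)$ and $\mathbb E\tau^2=O(R^4)$.
- From any point with $|w|\le R/2$, each exit point has probability $\Theta(1/R)$.
- From the center or one of its neighbors, the expected number of visits to the starting point before $\tau$ is $\Theta(\log R)$.
- From any point with $|w|\ge R/2-1$, the center is hit before $\tau$ with probability $O(1/\log R)$.

On the torus, $P^t(v,v)\le C/(t+1)+C/N$. Hence the number $n_v$ of visits of our walk to $v$, given that it is positive, is geometric with mean

$$G_0=\sum_{t\ge0}\lambda^tP^t(v,v)\le C\log N.\tag{8}$$

**Step 1: Independent columns.** Put $R=N^{1/10}$ and $m=\lceil N^{1/10}\rceil$. Choose independent uniform centers $v_1,\dots,v_m$, independently of the walks. Let $v_l'=v_l+(1,0)$, and let $D_l$ be the open disc of radius $R$ about $v_l$.

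Call a walk *regular* if the centers are at mutual distance at least $3R$ and the walk starts and ends outside all discs. Both ends of a walk are uniform, so regularity fails with probability $O(N^{-1/2})$.

An *excursion* in $D_l$ begins when the walk comes within distance $R/2$ of $v_l$ while no excursion is in progress. It ends when the walk next leaves $D_l$. Let $\mathcal G$ reveal the centers and the ordered pieces of a regular walk between its excursions, including their endpoints. An irregular walk is revealed entirely.

A path with $T$ hops has probability proportional to $(\lambda/4)^T$. Therefore, given $\mathcal G$, the excursions are independent, and each has law proportional to $(\lambda/4)^{\rm length}$ among the paths with its endpoints. In particular, the indicators $a_{v_l}$ are independent given $\mathcal G$.

The factor $\lambda^{\rm length}$ changes exit probabilities by $O(R^2/L)=o(1/R)$, and expected numbers of visits by $O(R^4/L)=o(1)$. The estimates listed above thus remain valid with this weight.

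Fix a disc, and let $h_j$ and $h_j'$ be the conditional probabilities that its $j$-th excursion visits $v_l$ and $v_l'$. Splitting at the first visit to $v_l$ and using the exit probabilities gives $h_j\le C/\log N\le1/2$.

Given that an excursion visits $v_l$, its part between the first and last visits is a loop in $D_l$ with law proportional to $(\lambda/4)^{\rm length}$. The total weight of these loops is $g=\Theta(\log N)$, and the number of visits to $v_l$ is geometric with mean $g$. The loops that avoid $v_l'$ have total weight at most 4, since a walk at $v_l$ steps to $v_l'$ with probability $1/4$. The same argument applies with the two nodes exchanged. Thus, with $\eta=C/\log N$,

$$\Pr(\text{visits }v_l\text{ but not }v_l'\mid\mathcal G)\le\eta h_j,\qquad\Pr(\text{visits }v_l'\text{ but not }v_l\mid\mathcal G)\le\eta h_j'.\tag{9}$$

In particular, $(1-\eta)h_j\le h_j'\le2h_j$.

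**Step 2: Adjacent nodes are rarely separated.** For a regular walk define

$$\Lambda_l=\sum_jh_j,\qquad\zeta_l=\prod_j(1-h_j),\qquad\sigma_l^2=\zeta_l(1-\zeta_l),\qquad s=\frac1m\sum_l\sigma_l^2.$$

For an irregular walk put $s=0$. Note that $\sigma_l^2=\mathrm{Var}(a_{v_l}\mid\mathcal G)$, that $e^{-2\Lambda_l}\le\zeta_l\le e^{-\Lambda_l}$, and that $\sigma_l^2\ge\zeta_l\Lambda_l/(1+\Lambda_l)$.

Let $d_l=\Pr(a_{v_l}\ne a_{v_l'}\mid\mathcal G)$. For this event, one excursion must separate the two nodes and all the others must avoid the missed node. Since $1-h_j'\le(1-h_j)e^{2\eta h_j}$, (9) yields

$$d_l\le6\eta\Lambda_l\zeta_le^{2\eta\Lambda_l}.$$

Suppose that $s\ge1/N$, and put $y_0=4\log(1/s)$, so that $\eta y_0\le C$. If $\Lambda_l\le y_0$, then $d_l\le C\eta(1+y_0)\sigma_l^2$. If $\Lambda_l>y_0$, then $d_l\le6\eta\Lambda_le^{-\Lambda_l/2}\le C\eta s$. Averaging over $l$ gives

$$\frac1m\sum_ld_l\le\frac{C\,s\log(e/s)}{\log N}\qquad\text{when }s\ge1/N.\tag{10}$$

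**Step 3: The variance $s$ is rarely small.** We show that, for some $\alpha>0$,

$$\Pr(s<x)\le Cx^\alpha\qquad\text{for }m^{-1/4}\le x\le1.\tag{11}$$

Let $m^{-1/4}\le\delta\le\delta_0$, where $\delta_0$ is a small constant. We have $\Pr(T+1\le\delta L)\le\delta$, and (8) gives $\mathbb E\sum_vn_v^2\le2G_0L$. The walk visits at least $(T+1)^2/\sum_vn_v^2$ nodes. With probability at least $1-2\delta$, this number is at least $\delta^3L/(2G_0)\ge c\delta^3N$.

The centers are independent of the walk. By Chebyshev's inequality, a fraction at least $c\delta^3/2$ of them is then visited, except with probability $C/(m\delta^3)\le C\delta$. For a regular walk, the conditional mean of this fraction given $\mathcal G$ is $m^{-1}\sum_l(1-\zeta_l)$. By the conditional Markov inequality, with probability at least $1-C\delta$ the walk is regular and

$$\frac1m\sum_l(1-\zeta_l)\ge c\delta^4/2.\tag{12}$$

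Next, given $\mathcal G$, the count $n_{v_l}$ has mean $g\Lambda_l$ and variance at most $2g^2\Lambda_l$. If $\Lambda_l\ge16$, it is therefore at least $g\Lambda_l/2$ with conditional probability at least $1/2$. By (8), for $y\ge16$,

$$\Pr(\text{regular},\ \Lambda_l\ge y)\le2\Pr(n_{v_l}\ge gy/2)\le Ce^{-cy}.$$

Choose $y=C\log(1/\delta)$ so that the right side is at most $\delta^6$. Except with probability $\delta$, at most a fraction $\delta^5$ of the discs have $\Lambda_l\ge y$. Combined with (12), this gives

$$s\ge e^{-2y}(c\delta^4/2-\delta^5)\ge\delta^{C_1}$$

for a constant $C_1\ge1$. Thus $\Pr(s<\delta^{C_1})\le C\delta$. After enlarging $C$, this also holds for $\delta_0<\delta\le1$, which proves (11) with $\alpha=1/C_1$.

**Step 4: The signal.** Apply Steps 1–3 to every walk with the same centers, and index the resulting quantities by $i$. Choose the constant $c$ of the theorem so small that $k,M\le m^{1/8}$ and $Mm^{-\alpha/4}=o(1)$. By (11), with probability $1-o(1)$,

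$$s_i\ge m^{-1/4}\qquad\text{for all }i.\tag{13}$$

Let $K=\lfloor k/2\rfloor$. With independent uniform signs $\epsilon_l$, put

$$\boldsymbol x=\sum_{l\le K}\epsilon_l(\boldsymbol 1_{v_l}-\boldsymbol 1_{v_l'}),\qquad\boldsymbol y=\mathbf B\boldsymbol x.$$

On (13) the centers are separated, so $\boldsymbol x$ is $k$-sparse and $\|\boldsymbol x\|_1=2K$. By Hoeffding's inequality, $\|\boldsymbol y\|_\infty\le\sqrt K\log N$ with probability $1-o(1)$.

Average over the signs and use the exchangeability of the centers. By (10) and (11), for $0<x\le1$,

$$\mathbb E\Big[\frac{y_i^2}{s_i};\ m^{-1/4}\le s_i\le x\Big]\le\frac{CK}{\log N}\,\mathbb E\big[\log(e/s_i);\ m^{-1/4}\le s_i\le x\big]\le\frac{CKx^{\alpha/2}}{\log N}.$$

Put $U=\gamma K$, $\theta=U/12$ and $x_*=\sqrt K\log N/\theta$. The assumption $k\ge(\log N)^C$ ensures that $x_*^{\alpha/2}\le(\log N)^{-2}$. By Markov's inequality, with probability at least $1-\gamma/2-o(1)$, the bounds on $s_i$ and $\|\boldsymbol y\|_\infty$ hold together with

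$$\sum_i\frac{y_i^2}{s_i}\le\frac{CKM}{\log N},\qquad\sum_{i:\,s_i\le x_*}\frac{y_i^2}{s_i}\le\frac{CKM}{\log^3N}.\tag{14}$$

Let $\kappa=12/\log m$ and $\psi(w)=\min(w^2/\kappa,|w|)$. For $|w|\le2$,

$$|wy_i|\le\theta s_i\psi(w)+\frac{\kappa y_i^2}{4\theta s_i}+\frac{2y_i^2}{\theta s_i}\mathbb 1\{s_i\le x_*\}.$$

For $|w|\le\kappa$ this is the arithmetic–geometric mean inequality. For $|w|>\kappa$, the first term suffices if $|y_i|\le\theta s_i$, and the last term suffices otherwise.

Consequently, if $\|\boldsymbol w\|_\infty\le2$ and $\sum_is_i\psi(w_i)\le6$, then (14) and $M\le ck\log^2N$ give

$$\langle\boldsymbol w,\boldsymbol y\rangle\le U/2+CM/\log^2N<U.$$

Every $\boldsymbol w$ with $\langle\boldsymbol w,\boldsymbol y\rangle=U$ therefore satisfies

$$\|\boldsymbol w\|_\infty>2\qquad\text{or}\qquad\sum_is_i\psi(w_i)>6.\tag{15}$$

**Step 5: Other columns reproduce $\boldsymbol y$.** Condition on all $\mathcal G_i$, on the signs, and on the excursions in the first $K$ discs, and assume the event of Step 4. Then $\boldsymbol y$ is fixed. The columns $\boldsymbol c_l=\mathbf B_{v_l}$, $l>K$, have independent Bernoulli entries $c_{il}$ with variances $\sigma_{il}^2$.

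Fix $\boldsymbol w$ satisfying (15), and let $p_l=\Pr(|\langle\boldsymbol w,\boldsymbol c_l\rangle|>1)$. We claim that

$$\sum_{l>K}p_l\ge m^{3/4}/M^3-K.\tag{16}$$

Suppose first that $|w_i|>2$ for some $i$. Whatever the other entries are, one of the two values of $c_{il}$ makes $|\langle\boldsymbol w,\boldsymbol c_l\rangle|>1$. Hence $p_l\ge\sigma_{il}^2$, and (16) follows from (13).

Otherwise, the numbers $S_l=\sum_i\sigma_{il}^2\psi(w_i)$, $1\le l\le m$, lie in $[0,M/2]$ and have average greater than 6. At least $6m/M$ of them are therefore at least 3. For such an $l>K$, put $\tau_i=3\psi(w_i)/(S_lw_i)$, with $\tau_i=0$ if $w_i=0$. Then

$$|\tau_i|\le1,\qquad\sum_iw_i\tau_i\sigma_{il}^2=3,\qquad\sum_i\tau_i^2\sigma_{il}^2\le3/\kappa.$$

The variable $\Phi=\prod_i(1+\tau_i(c_{il}-\mathbb Ec_{il}))$ is nonnegative, with $\mathbb E\Phi=1$ and $\mathbb E\Phi^2\le e^{3/\kappa}=m^{1/4}$. For $X=\langle\boldsymbol w,\boldsymbol c_l\rangle$ we have $\mathbb E[(\Phi-1)X]=3$, and the event $|X|\le1$ contributes at most 2 to this expectation. Since $|X|\le2M$, the Cauchy–Schwarz inequality gives $1\le2M\sqrt{m^{1/4}p_l}$. This proves (16).

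Consider the polyhedron

$$\mathcal P=\{\boldsymbol w\in\mathbb R^M:\ \langle\boldsymbol w,\boldsymbol y\rangle=U,\ \ |\langle\boldsymbol w,\boldsymbol c_l\rangle|\le1\text{ for all }l>K\}.$$

If $\mathcal P$ is nonempty, it has a minimal face. This face is an affine subspace defined by $\langle\boldsymbol w,\boldsymbol y\rangle=U$ and at most $M$ equations $\langle\boldsymbol w,\boldsymbol c_l\rangle=\pm1$.

There are at most $(2m+1)^M$ choices of these indices and signs. For each consistent choice, the least-norm point of the subspace depends only on the chosen columns, and it satisfies (15). By (16), it meets the remaining constraints with probability at most $\exp(-m^{3/4}/M^3+K+M)$. Since $K,M\le m^{1/8}$, a union bound shows that $\mathcal P$ is empty with probability $1-o(1)$.

If $\mathcal P$ is empty, then $\langle\boldsymbol w,\boldsymbol y\rangle<U$ whenever $\max_{l>K}|\langle\boldsymbol w,\boldsymbol c_l\rangle|\le1$. By separation, $\boldsymbol y/U$ lies in the convex hull of the vectors $\pm\boldsymbol c_l$. Thus $\boldsymbol y=\mathbf B\boldsymbol z$ for some $\boldsymbol z$ with $\|\boldsymbol z\|_1\le U\le\gamma\|\boldsymbol x\|_1$.

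The total failure probability is at most $\gamma/2+o(1)\le\gamma$. The conclusion concerns $\mathbf B$ alone, so the auxiliary centers and signs can be averaged out. ∎

### D. PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* By Foster's theorem, some edge $uv$ has $R_{\rm eff}(u,v)\le(N-1)/|E|$. Its commute time is then less than $2N$. A walk that visits exactly one of $u,v$ must stop between reaching one and reaching the other, which has probability at most $2N/L$. The two columns therefore differ with probability at most $2MN/L\le1/2$. ∎

*Proof of Proposition 2.* Injectivity requires any $k$ columns to be linearly independent. Each of the $J$ cells must therefore be met by at least $k$ walks.

For a stationary reversible chain and a real function $F$, the maximal inequality of [26] states that

$$\mathbb E\max_{j\le t}(F(X_j)-F(X_0))^2\le Ct\,\mathbb E(F(X_1)-F(X_0))^2.$$

Apply it to the two coordinates. In $\lceil\ell^2/r^2\rceil$ steps, the maximal squared displacement has mean $O(\ell^2)$, so the walk meets $O(1)$ cells on average. A whole walk with source distribution $\nu\le b\pi$ thus meets at most $Cb(1+Lr^2/\ell^2)$ cells on average. Markov's inequality, applied to the total over the $M$ walks, finishes the proof. ∎

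## REFERENCES

[1] X. Li, X. Tao, and G. Mao, "Unbalanced expander based compressive data gathering in clustered wireless sensor networks," *IEEE Access*, vol. 5, 2017.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[3] C. Luo, F. Wu, J. Sun, and C. W. Chen, "Compressive data gathering for large-scale wireless sensor networks," in *Proc. MobiCom*, 2009.

[4] H. Zheng, F. Yang, X. Tian, X. Gan, X. Wang, and S. Xiao, "Data gathering with compressive sensing in wireless sensor networks: A random walk based approach," *IEEE Trans. Parallel Distrib. Syst.*, vol. 26, no. 1, 2015.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," arXiv:0804.4666.

[6] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

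[7] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs," arXiv:1008.0919.

[8] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," arXiv:1207.2829.

[9] R. Kueng and P. Jung, "Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[10] H. Jeong, X. Li, Y. Plan, and Ö. Yılmaz, "Sub-Gaussian matrices on sets: Optimal tail dependence and applications," arXiv:2001.10631.

[11] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148.

[12] A. Teixeira, "On the uniqueness of the infinite cluster of the vacant set of random interlacements," *Ann. Appl. Probab.*, vol. 19, 2009.

[13] T. Tao and V. Vu, "On random ±1 matrices: Singularity and determinant," *Random Struct. Algorithms*, vol. 28, 2006.

[14] A. Dembo, Y. Peres, J. Rosen, and O. Zeitouni, "Late points for random walks in two dimensions," *Ann. Probab.*, vol. 34, 2006.

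[15] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[16] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

[17] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Mach. Learn.*, vol. 21, 1995.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[20] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[21] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[22] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

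[23] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., 2017.

[24] C. Avin and G. Ercal, "On the cover time and mixing time of random geometric graphs," *Theoret. Comput. Sci.*, vol. 380, 2007.

[25] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.

[26] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.
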